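# Which Regularizers Admit a Relative-Error Sketch?

Claude

*Autonomous unpublished manuscript*

## Abstract

When an $n\times p$ design matrix has $p\gg n$, the ridge regression solution can be recovered to relative error $\epsilon$ from a small sketch and one further pass over the data, however ill-conditioned the input. We determine which other regularizers have this property, and at what cost. For every positive continuous spectral filter $f$, the optimal relative error from $nt$ linear measurements is $\Theta(\min\{1,\omega_f(\sqrt{n/t})\})$, where $\omega_f$ is an explicit scalar modulus. Plugging a Gaussian sketch into the filter attains this error. The lower bound holds for all linear sketches and all decoders, even if the second pass takes $np/20$ further measurements.

Iterated Tikhonov regularization and early stopping turn out to be no harder than ridge regression, and can be approximated in $O(\mathrm{nnz}(A))+\tilde O(n^3/\epsilon^2)$ time. In contrast, the derivative of the ridge path has no relative-error sketch whose size is independent of the conditioning. We also find the leading constant of the optimal mean squared error, up to a factor $1+O(1/n)$.

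## 1 INTRODUCTION

Many regularized regression methods are spectral filters. Given $A\in\mathbb R^{n\times p}$ and $b\in\mathbb R^n$, they return
$$x^*=A^Tf(AA^T)\,b \tag{1}$$
for a scalar function $f$. Ridge regression has $f(u)=1/(u+\lambda)$, and gradient flow stopped at time $s$ has $f(u)=(1-e^{-su})/u$. Forming $AA^T$ costs $O(n^2p)$ time, which suggests drawing a random $S\in\mathbb R^{t\times p}$ with $t\ll p$ and computing
$$\tilde x=A^Tf(AS^TSA^T)\,b. \tag{2}$$

For ridge regression, Eq. (2) is the estimator of Chen, Liu, Lyu, King and Zhang [2] in a different form. They proved that $\|\tilde x-x^*\|\le\epsilon\|x^*\|$ whenever $S$ embeds the row space of $A$ with distortion $\epsilon/4$. The guarantee involves no condition number, no spectral gap and no additive term in $\|b\|$. Its proof uses an algebraic identity specific to the ridge filter. We ask for which $f$ such a guarantee is possible, by Eq. (2) or by any other use of a sketch, and how large the sketch must be.

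**Our contributions.** The answer is governed by the modulus
$$\omega_f(\eta)=\sup_{u,v}\frac{|f(u)/f(v)-1|}{1+|1-v/u|/\eta},\qquad 0<\eta\le1. \tag{3}$$
With a Gaussian $S$, Eq. (2) has relative error $O(\omega_f(\sqrt{n/t}))$. No two-pass linear sketching algorithm of the same size improves on this, or on the trivial error 1, by more than a universal constant factor (Theorem 1). Consequently, apart from a continuity requirement, $f$ can be sketched exactly when $f(u)$ is nonincreasing and $uf(u)$ is nondecreasing, both up to constant factors (Corollary 1). Ridge regression lies on the boundary of this class.

Any subspace embedding can replace the Gaussian matrix if its distortion is smaller by a logarithmic factor (Theorem 2). One sketch then serves all filters and all targets at once, and can be computed in input-sparsity time. Finally, we show that Eq. (2) has an asymptotically optimal leading constant (Theorem 3). To our knowledge, the lower bounds in Theorems 1 and 3 are new even for ridge regression.

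### 1.1 Related work

**Sketched ridge regression.** Recovering a primal solution from a sketched dual problem goes back to Zhang et al. [21]. Chowdhury et al. [3] made the estimator of [2] iterative, and recent work studies fresh sketches [13] and bias reduction [12]. The closest work to ours is by Kacham and Woodruff [7]. They obtain relative error $\epsilon$ for ridge regression with a sparse $S$ having $O(n\log n+n/\epsilon^2)$ rows. Their sketch-size lower bound concerns the objective value of the particular estimator (2), for non-dilating $S$. Ours allow arbitrary measurements and decoders.

**Other filters.** Lin and Cevher [11] prove statistical rates for sketched spectral methods under source conditions. Mor-Yosef and Avron [15] sketch principal component regression, with bounds that depend on a spectral gap. Neither gives a relative-error bound valid for all $A$ and $b$.

**Lower bounds.** Li and Woodruff [10] prove an $\Omega(n^2/\epsilon^2)$ bound for estimating the operator norm from a general linear sketch. We follow their approach of applying orthonormal measurements to a Gaussian matrix with a planted direction. Sridhar et al. [19] apply the van Trees inequality to Gaussian sketches of overdetermined least squares. We use the same inequality for Theorem 3.

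**Perturbation theory.** Mathias [14] showed that relative perturbation of the matrix square root costs a factor of order $\log n$ to first order. Theorem 2 is a nonasymptotic bound of this kind for every filter. Its proof draws on relative eigenspace bounds [9] and the dyadic decomposition of a triangle [8]; see [1] for the additive theory. The growth condition in Corollary 1 is the quasi-concavity of $1/f$, familiar from interpolation theory [18].

## 2 PRELIMINARIES

### 2.1 NOTATION

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle T,A\rangle=\mathrm{tr}(T^TA)$, and $\circ$ for the entrywise product. The standard basis vectors are $e_j$. Let $A=U\Sigma V^T$ be the thin SVD, with rank $r\le n$, and put
$$W=V^TS^TSV\in\mathbb R^{r\times r}.$$
The relative error of a vector $x$ is $\mathrm{err}(x)=\|x-x^*\|/\|x^*\|$.

### 2.2 FILTERS

Let $\Omega$ be a nondegenerate interval that is closed in $(0,\infty)$. It represents prior knowledge of the spectrum, and $\Omega=(0,\infty)$ means that there is none. A *filter* is a continuous function $f:\Omega\to(0,\infty)$. An input $(A,b)$ is *admissible* if $A^Tb\neq0$ and the nonzero eigenvalues of $AA^T$ lie in $\Omega$. The supremum in Eq. (3) is over $u,v\in\Omega$, and may be infinite.

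The function $\omega_f$ is nondecreasing. As $\eta\downarrow0$, the ratio $\omega_f(\eta)/\eta$ increases to
$$L_f=\sup_{u\ne v}\frac{|f(u)/f(v)-1|}{|1-v/u|}.$$

We set $f(0)=0$, and give $f$ at any other point outside $\Omega$ its value at the nearest point of $\Omega$. Since $|1-v/u|$ grows as $u$ moves away from $v$,
$$\left|\frac{f(u)}{f(v)}-1\right|\le\omega_f(\eta)\left(1+\frac{|1-v/u|}{\eta}\right)\qquad\text{for all }u>0,\ v\in\Omega. \tag{4}$$

### 2.3 TWO-PASS LINEAR SKETCHES

**Definition 1.** *An $(M,N)$-algorithm knows $f,b,n,p$ and may be randomized. In its first pass it observes at most $M$ real numbers $\langle T_k,A\rangle$, where the matrices $T_k$ are chosen independently of $A$. In its second pass it observes at most $N$ more, for matrices chosen using the results of the first pass. It then outputs any vector in $\mathbb R^p$.*

A *Gaussian sketch* has independent $\mathcal N(0,1/t)$ entries. We use two standard facts.

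**Fact 1** [5, 16]. *For a Gaussian sketch with $t\ge16r$, we have $\mathbb EW=I$, $\mathbb EW^{-1}=\frac{t}{t-r-1}I$, and $\Pr(\|W^{-1}\|>4)\le e^{-t/32}$. For fixed $r$, every moment of $\|W^{-1}\|$ stays bounded as $t\to\infty$.*

**Fact 2** [17, 20]. *Let $S$ be a sparse embedding with $O(n^2/\zeta^2)$ rows followed by a subsampled randomized Hadamard transform with $t=\tilde O(n/\zeta^2)$ rows, the composition used in [2]. Then $\|W-I\|\le\zeta$ with probability at least $0.9$, and $AS^T$ can be computed in $O(\mathrm{nnz}(A))+\tilde O(n^3/\zeta^2)$ time.*

## 3 ALGORITHMS AND MAIN RESULTS

**Algorithm.** All our upper bounds concern the following $(nt,p)$-algorithm.

> **Algorithm 1** Sketched spectral filtering
>
> **Input:** $A$, $b$, a filter $f$, and $S\in\mathbb R^{t\times p}$.
> 1. First pass: compute $AS^T$.
> 2. Use the SVD of $AS^T$ to compute $y=f(AS^TSA^T)b$.
> 3. Second pass: return $\tilde x=A^Ty$.

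**Main result.** With a Gaussian sketch, Algorithm 1 is optimal for every filter.

**Theorem 1.** *Let $f$ be a filter, $n\ge20$, $t\ge16n$ and $\omega=\omega_f(\sqrt{n/t})$.*

*(a) For every $p$, every admissible input and every $\delta\in(0,1)$, Algorithm 1 with a Gaussian sketch satisfies $\mathrm{err}(\tilde x)\le6\omega/\sqrt\delta$ with probability at least $1-\delta-e^{-t/32}$.*

*(b) For all $p\ge p_0(f,n,t)$, every $(nt,\,np/20)$-algorithm has an admissible input on which its output $\hat x$ satisfies $\mathrm{err}(\hat x)\ge\min\{1,\omega\}/50$ with probability at least $1/2$.*

The second-pass budget in (b) is the largest possible up to a constant, since $np$ measurements reveal $A$.

Call $f$ *sketchable* if, for all $n\ge20$ and $\epsilon>0$, there is an $M$ such that for every $p$ some $(M,np/20)$-algorithm has error at most $\epsilon$ with probability at least $2/3$ on each admissible input.

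**Corollary 1.** *A filter is sketchable if and only if*

1. *$\ln f(u)$ is a uniformly continuous function of $\ln u$, and*
2. *for some $C$, we have $f(u)\le Cf(v)$ and $vf(v)\le Cuf(u)$ whenever $v\le u$ in $\Omega$.*

*If $0<L_f<\infty$, the least such $M$ is $\Theta(L_f^2n^2/\epsilon^2)$ for all $\epsilon\le\epsilon_0(f)$, with universal constants.*

The next theorem is deterministic, so it applies to fast sketches.

**Theorem 2.** *Let $\tau\in(0,1]$ and $\zeta=\tau/\log_2(4n/\tau)$. If $\|W-I\|\le\zeta$, then*
$$\mathrm{err}(\tilde x)\le300\,\omega_f(\tau)$$
*simultaneously for all $f$ and $b$ for which the input is admissible.*

**Running times.** Suppose that $L_f\le L$ with $L\ge1$, and take $\tau=\epsilon/(300L)$ and the sketch of Fact 2. We use the customary $O(n^2t)$ cost for the SVD and unit cost for evaluating $f$. Algorithm 1 then has error at most $\epsilon$ with probability at least $0.9$, and runs in time
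$$O(\mathrm{nnz}(A))+\tilde O(L^2n^3/\epsilon^2).$$

**Remarks.** For ridge regression, [2] needs no logarithmic factor in the distortion. For general filters a factor $\log n$ cannot be avoided, as $f(u)=u^{-1/2}$ shows (Section C). Theorem 1(a) therefore requires more than the embedding property of Gaussian matrices. Its proof uses their sign symmetry.

### 3.1 PROOF

We first express the error using the eigenbasis of the sketched Gram matrix on the left and that of the true Gram matrix on the right. Suppose $W\succ0$. Put $v_j=\Sigma_{jj}^2$ and write $\Sigma W\Sigma=Q^TDQ$, with $Q$ orthogonal and $D=\mathrm{diag}(u_1,\dots,u_r)$. Let $B=D^{1/2}Q\Sigma^{-1}$, and define
$$X_{ij}=\left(\frac{f(u_i)}{f(v_j)}-1\right)B_{ij},\qquad Z_{ij}=\left(1-\frac{v_j}{u_i}\right)B_{ij}. \tag{5}$$

**Lemma 1.** *We have $B^TB=W$, $Z=B^{-T}(W-I)$ and $X=BF(W)$, where*
$$F(W)=\Sigma f(\Sigma W\Sigma)f(\Sigma^2)^{-1}\Sigma^{-1}-I.$$
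*For the unit vector $z=V^Tx^*/\|x^*\|$,*
$$\mathrm{err}(\tilde x)=\|F(W)z\|\le\|W^{-1}\|^{1/2}\|Xz\|. \tag{6}$$

*Proof.* The first identity is immediate. Since $D^{-1}B\Sigma^2=D^{-1/2}Q\Sigma=B^{-T}$, we get $Z=B-B^{-T}=B^{-T}(W-I)$. Since $Qf(\Sigma W\Sigma)=f(D)Q$, we get $BF(W)=f(D)Bf(\Sigma^2)^{-1}-B=X$. Finally, $x^*=V\Sigma f(\Sigma^2)U^Tb$ and $\tilde x=V\Sigma f(\Sigma W\Sigma)U^Tb$. Hence $\tilde x-x^*=VF(W)V^Tx^*$, and Eq. (6) follows from $\|B^{-1}\|^2=\|W^{-1}\|$. □

By Eq. (4),
$$|X_{ij}|\le\omega_f(\eta)\left(|B_{ij}|+|Z_{ij}|/\eta\right). \tag{7}$$
This controls each column of $X$, which suffices for a Gaussian sketch.

*Proof of Theorem 1(a).* Let $\eta=\sqrt{n/t}$ and assume $\omega<\infty$. Lemma 1 gives $Z^TZ=W+W^{-1}-2I$. By Fact 1,
$$\mathbb E\|Be_j\|^2=1,\qquad \mathbb E\|Ze_j\|^2=\frac{r+1}{t-r-1}\le4\eta^2 .$$
Thus $\mathbb E\|Xe_j\|^2\le9\omega^2$, by Eq. (7) and Minkowski's inequality.

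Put $\Phi(W)=F(W)^TWF(W)=X^TX$. A diagonal sign matrix $O$ commutes with $\Sigma$, so $\Phi(OWO)=O\Phi(W)O$. Moreover $OWO$ has the same distribution as $W$. Therefore $\mathbb E\Phi(W)$ is diagonal, and
$$\mathbb E\|Xz\|^2=\sum_jz_j^2\,\mathbb E\|Xe_j\|^2\le9\omega^2. \tag{8}$$
Markov's inequality, Fact 1 and Eq. (6) finish the proof. □

For Theorem 2 we need the spectral norm of $X$. The useful observation is that the matrix $(f(u_i)/f(v_j)-1)$ has rank at most two for every $f$.

**Lemma 2.** *Let $B$ be any real matrix with $r$ columns. Attach a number $u_i>0$ to each row and $v_j\in\Omega$ to each column, and define $X,Z$ by Eq. (5). For $\tau\in(0,1]$,*
$$\|X\|\le\omega_f(\tau)\left(48\|B\|+\frac{96\log_2(4r/\tau)}{\tau}\|Z\|\right).$$

*Proof.* Write $\omega=\omega_f(\tau)$ and $h_{ij}=f(u_i)/f(v_j)-1$. A *rectangle* is the product of a set of rows and a set of columns. A *family* is a collection of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. The restriction of $X$ to a family has norm equal to the largest norm of its blocks $X_R$.

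*Step 1: multipliers of rank two.* If a matrix $g$ has rank at most two, then
$$\|g\circ Y\|\le2\max_{ij}|g_{ij}|\,\|Y\| \tag{9}$$
for every $Y$. To see this, choose a square submatrix of order $\mathrm{rank}(g)$ with the largest absolute determinant. By Cramer's rule, each row of $g$ is a combination of the chosen rows with coefficients in $[-1,1]$. So $g\circ Y$ is a sum of at most two terms $D_1YD_2$, with $D_1,D_2$ diagonal, $\|D_1\|\le1$ and $\|D_2\|\le\max|g_{ij}|$.

*Step 2: separated rectangles.* Let $0<s\le1$ and $s\le s'\le\infty$. Suppose that $\ln(u_i/v_j)$ has constant sign on a rectangle $R$, with absolute value in $[s,s']$. We claim that
$$\|X_R\|\le\frac{4\omega}{s}\left(1+\frac{\min\{1,s'\}}{\tau}\right)\|Z\|. \tag{10}$$
Let $C=B-Z$, so that $C_{ij}=(v_j/u_i)B_{ij}$.

If the sign is positive, then $\|C_R\|\le e^{-s}\|B_R\|$, so $\|B_R\|\le\|Z\|/(1-e^{-s})\le2\|Z\|/s$. By Eq. (4), $|h_{ij}|\le\omega(1+\min\{1,s'\}/\tau)$ on $R$. Apply Eq. (9) to $X_R=h_R\circ B_R$.

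If the sign is negative, the same argument gives $\|C_R\|\le2\|Z\|/s$. Now $X_R=g_R\circ C_R$ with $g_{ij}=h_{ij}u_i/v_j$, which again has rank at most two. By Eq. (4),
$$|g_{ij}|\le\omega\left(\frac{u_i}{v_j}+\frac{1-u_i/v_j}{\tau}\right)\le\omega\left(1+\frac{\min\{1,s'\}}\tau\right).$$
Eq. (9) again gives the claim.

*Step 3: partitioning the entries.* Let $k=\lceil\log_2(1/\tau)\rceil$, so that $\tau/2<2^{-k}\le\tau$. Call $(i,j)$ *$\ell$-close* if the cell indices $\lfloor2^\ell\ln u_i\rfloor$ and $\lfloor2^\ell\ln v_j\rfloor$ differ by at most one. An $\ell$-close pair is also $(\ell-1)$-close, so the following classes partition the entries.

- *The $k$-close pairs.* They form three families, one for each difference of cell indices. On them $|1-v_j/u_i|\le e^{2\tau}-1\le7\tau$, so $|h_{ij}|\le8\omega$. By Eq. (9) they contribute at most $48\omega\|B\|$.

- *For each $1\le\ell\le k$, the pairs that are $(\ell-1)$-close but not $\ell$-close.* They form a union of products of level-$\ell$ cells whose indices differ by $\pm2$ or $\pm3$, hence four families. Eq. (10) applies with $s=2^{-\ell}$ and $s'=4s$. Each level contributes at most $96\omega\|Z\|/\tau$.

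- *The pairs that are not $0$-close.* Sort the columns by $v_j$. In row $i$, the columns with $\lfloor\ln v_j\rfloor\le\lfloor\ln u_i\rfloor-2$ form a prefix. Split each prefix into aligned dyadic blocks, using at most one of each length. For a given length, grouping the rows by their block produces one family. Treating the opposite sign in the same way gives at most $2\log_2(2r)$ families in all. By Eq. (10) with $s=1$ and $s'=\infty$, each contributes at most $8\omega\|Z\|/\tau$.

Summing, and using $96k+16\log_2(2r)\le96\log_2(4r/\tau)$, proves the lemma. □

*Proof of Theorem 2.* Since $\zeta\le1/2$, Lemma 1 gives $\|W^{-1}\|\le2$, $\|B\|\le\sqrt{3/2}$ and $\|Z\|\le\sqrt2\,\zeta$. By Eq. (6) and Lemma 2, the error is at most $(48\sqrt3+192)\,\omega_f(\tau)\le300\,\omega_f(\tau)$. □

For the lower bound we hide a direction $\theta$ in the Gram matrix. The first pass learns little about $\theta$, so the second pass cannot concentrate its measurements on the combination of rows that forms $x^*$.

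*Proof of Theorem 1(b).* Assume $\omega>0$, and let $\eta=\sqrt{n/t}$ and $d=n-1$. We construct a random input on which every deterministic algorithm fails with probability at least $2/3-o(1)$ as $p\to\infty$, uniformly over algorithms. Averaging then gives the statement for randomized algorithms.

*Step 1: the input.* Choose $u,v$ in the interior of $\Omega$ at which the ratio in Eq. (3) has a value $\mu\ge0.9\min\{1,\omega\}$. Define $q$ and $s,c>0$ by
$$q=\frac{1}{10\,(1+|1-v/u|/\eta)},\qquad \frac sc=q\sqrt{\frac vu},\qquad s^2+c^2=1 .$$
Then
$$q\le\tfrac1{10},\qquad qv/u\le\tfrac1{10},\qquad q\,|1-v/u|\le\tfrac{\eta}{10},\qquad s^2\le q^2v/u\le\tfrac1{100}. \tag{11}$$
Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$, and let $\Pi:\mathbb R^n\to\mathbb R^d$ be the projection. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$ and set
$$w=s\theta+ce_n,\qquad K_\theta=uI+(v-u)ww^T,\qquad b=e_n .$$
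Given $\theta$, the columns of $A$ are independent $\mathcal N(0,K_\theta/p)$ vectors.

Let $y_\theta=f(K_\theta)b=f(u)e_n+(f(v)-f(u))cw$. Direct calculation gives
$$\Pi y_\theta=(f(v)-f(u))sc\,\theta,\qquad \nu^2:=y_\theta^TK_\theta y_\theta=vc^2\left(f(v)^2+q^2f(u)^2\right). \tag{12}$$
Also $\|\Pi K_\theta^{-1}\Pi^T\|\le1/u+s^2/v\le2/u$, so
$$y^TK_\theta y\ge\tfrac u2\|\Pi y\|^2\quad\text{for all }y\in\mathbb R^n. \tag{13}$$
As $p\to\infty$, $AA^T\to K_\theta$ in probability. Hence the input is admissible with probability $1-o(1)$, and by continuity of $f$,
$$\|x^*-A^Ty_\theta\|\to0,\qquad\|x^*\|\to\nu\qquad\text{in probability}. \tag{14}$$

*Step 2: the first pass.* Let $\bar K=\mathrm{diag}(uI_d,\ us^2+vc^2)$. Then
$$\bar K^{-1/2}K_\theta\bar K^{-1/2}=I+a\theta^T+\theta a^T,\qquad a=\frac{(v-u)s^2}{2u}\,\theta+\frac{(v-u)sc}{\sqrt{u(us^2+vc^2)}}\,e_n .$$
By Eq. (11), the two coefficients in $a$ have absolute values at most $\eta/200$ and $\eta/10$. Thus $\|a\|^2\le\eta^2/99$.

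After removing redundant measurements and making an invertible linear change, we may write the first-pass data as $Y_k=\langle T_k,\sqrt p\,\bar K^{-1/2}A\rangle$, for at most $nt$ orthonormal matrices $T_k$. Given $\theta$,
$$Y\sim\mathcal N(0,I+J+J^T),\qquad J_{kl}=\langle T_k,a\theta^TT_l\rangle .$$
We have $\|J+J^T\|\le2\|a\|\le1/2$. By Bessel's inequality and $\mathbb E\,\theta\theta^T=I_d/d$,
$$\mathbb E\|J\|_F^2\le\frac{\eta^2}{99}\sum_l\mathbb E\|\theta^TT_l\|^2\le\frac{\eta^2}{99}\cdot\frac{nt}{d}=\frac{n^2}{99d}.$$
Let $P_1$ be the law of $(\theta,Y)$, and let $P_0$ be the law under which $Y$ is standard Gaussian and independent of $\theta$. Since $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, the formula for the divergence between Gaussians gives
$$\mathrm{KL}(P_1\|P_0)\le\tfrac12\mathbb E\|J+J^T\|_F^2\le\frac{2n^2}{99d}\le\frac d{25}. \tag{15}$$

*Step 3: the second pass.* Let $\mathcal V\subseteq\mathbb R^{n\times p}$ be the span of the matrices with which $A$ is measured in the two passes. It is determined by $Y$. Take an orthonormal basis $(E_k)$ of $\Pi\mathcal V\subseteq\mathbb R^{d\times p}$, and put $H=\frac1p\sum_kE_kE_k^T$. For $\xi\in\mathbb R^d$,
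$$\xi^TH\xi=\frac1p\sum_{j=1}^p\sum_k\langle E_k,\xi e_j^T\rangle^2 .$$
Thus $0\preceq H\preceq I$. Also $\mathrm{tr}H\le nt/p+n/20\le d/18$ for large $p$.

For fixed $H$ and a standard Gaussian vector $g$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E_\theta\, e^{d\theta^TH\theta/4}=\mathbb E_{g,\theta}\,e^{\sqrt{d/2}\,g^TH^{1/2}\theta}\le\mathbb E_g\,e^{g^THg/4}=\det(I-H/2)^{-1/2}\le2^{\mathrm{tr}H/2}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_{P_1}\phi\le\mathrm{KL}(P_1\|P_0)+\ln\mathbb E_{P_0}e^\phi$ to $\phi=d\theta^TH\theta/4$. With Eq. (15), it yields
$$\mathbb E_{P_1}\theta^TH\theta\le\frac4{25}+\frac{\ln2}{9}<\frac14 .$$
Hence $\theta^TH\theta\le3/4$ with probability at least $2/3$.

*Step 4: the remaining variance.* Condition on $\theta$ and $Y$, which fixes the second-pass matrices, and then on the second-pass results. Now $\hat x$ is fixed, and $A^Ty_\theta$ is Gaussian with a covariance $\Gamma\preceq(\nu^2/p)I$. A Gaussian conditional variance is the residual variance of the best linear predictor, so
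$$\Gamma_{jj}=\frac1p\min_{T\in\mathcal V}\left\|K_\theta^{1/2}(y_\theta e_j^T-T)\right\|_F^2 .$$
Write $\Delta=|f(u)-f(v)|$. Summing over $j$ and using Eqs. (12) and (13),
$$\mathrm{tr}\,\Gamma\ge\tfrac u2\Delta^2s^2c^2\,(1-\theta^TH\theta).$$
Recall that $us^2=q^2vc^2$, $c^2\ge0.99$ and $q\Delta=\mu f(v)/10$. On the event $\theta^TH\theta\le3/4$ we obtain
$$\frac{\sqrt{\mathrm{tr}\,\Gamma}}{\nu}\ge\frac13\cdot\frac{q\Delta}{\sqrt{f(v)^2+q^2f(u)^2}}\ge\frac13\cdot\frac{q\Delta}{1.1f(v)+q\Delta}=\frac{\mu}{3(11+\mu)}\ge\frac{\min\{1,\omega\}}{40}. \tag{16}$$
Conditionally, $\|\hat x-A^Ty_\theta\|$ has second moment at least $\mathrm{tr}\,\Gamma$. Its variance is at most $\nu^2/p$ by the Gaussian Poincaré inequality. It therefore exceeds $\sqrt{\mathrm{tr}\,\Gamma}-o(1)$ with probability $1-o(1)$. By Eqs. (14) and (16), the input is admissible and $\mathrm{err}(\hat x)\ge\min\{1,\omega\}/50$ with probability at least $2/3-o(1)$. □

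*Proof of Corollary 1.* By Theorem 1, $f$ is sketchable exactly when $\omega_f(\eta)\to0$ as $\eta\to0$. Put $\rho=|1-v/u|$. Condition 2 says that $f(u)/f(v)=O(\max\{1,v/u\})$ for all $u,v$. Since $1+\rho$ is within a factor two of $\max\{1,v/u\}$, this is equivalent to $\omega_f(1)<\infty$.

Suppose $\omega_f(\eta)\to0$. Then $\omega_f(1)\le\omega_f(\eta)/\eta<\infty$. Moreover $\rho\le\eta$ implies $|f(u)/f(v)-1|\le2\omega_f(\eta)$, which gives condition 1.

Conversely, assume both conditions. Pairs with $\rho\le\sqrt\eta$ contribute $o(1)$ to Eq. (3), by condition 1. The other pairs contribute at most $\omega_f(1)(1+\rho)\eta/\rho\le\omega_f(1)(\sqrt\eta+\eta)$.

The last claim follows from Theorem 1, because $L_f\eta/2\le\omega_f(\eta)\le L_f\eta$ for small $\eta$. □

## 4 SHARP RISK BOUND

We next identify the constant. Consider algorithms that take $M$ arbitrary first-pass measurements, compute a vector $y$ from them in any way, and return $A^Ty$. Let $R_f(n,M)$ be the infimum, over such algorithms, of the supremum of $\mathbb E\,\mathrm{err}(A^Ty)^2$ over all $p$ and all admissible inputs.

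**Theorem 3.** *If $L_f<\infty$ and $n\ge2$, then*
$$(n-1)^2L_f^2\le\liminf_{M\to\infty}M R_f(n,M)\le\limsup_{M\to\infty}M R_f(n,M)\le n(n+1)L_f^2 .$$
*Algorithm 1 with a Gaussian sketch satisfies the upper bound.*

At high accuracy, then, no change of first-pass sketch and no shrinkage or bias correction of $y$ can reduce the worst-case risk by more than a factor $1+O(1/n)$. The proof is in Section A.

## 5 EXTENSIONS

### 5.1 SKETCHES WITH CONSTANT DISTORTION

Kacham and Woodruff [7] showed that ridge regression needs only constant distortion together with approximate matrix multiplication. Up to a logarithm, the same holds for every filter.

**Theorem 4.** *Let $\tau,\zeta$ be as in Theorem 2, and let $S$ take finitely many values. Suppose that $\Pr(\|W-I\|>1/2)\le\delta$ and that $\mathbb E\|(W-I)z\|^2\le\zeta^2$ for all unit vectors $z$. Then, for each fixed filter and admissible input, $\mathrm{err}(\tilde x)\le300\,\omega_f(\tau)/\sqrt\delta$ with probability at least $1-2\delta$.*

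For constant $\delta$, an OSNAP matrix with $O(n\log n+n/\zeta^2)$ rows and $O(\log n)$ nonzeros per column meets both hypotheses [4, 7]. Its sparsity does not depend on the accuracy. The proof is in Section B.

### 5.2 PRINCIPAL COMPONENT REGRESSION

Principal component regression uses $f(u)=u^{-1}\mathbf 1\{u\ge\lambda\}$, which is neither positive nor continuous. The proof of Theorem 1(b) still applies to any pair $v<\lambda<u$, since it uses continuity only at $u$ and $v$. Here $f(v)=0$, and the first inequality in Eq. (16) gives $\sqrt{\mathrm{tr}\,\Gamma}/\nu\ge1/3$. Thus no first pass of size independent of $p$ achieves relative error $1/4$, however large the gap $u/v$ is.

## 6 EXAMPLES

The table gives the optimal number of first-pass measurements for $n\ge20$ and $\epsilon$ below a universal constant. We take $\lambda>0$, and $\Omega=(0,\infty)$ except in the last row.

| Method | $f(u)$ | Measurements |
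|---|---|---|
| Ridge | $1/(u+\lambda)$ | $\Theta(n^2/\epsilon^2)$ |
| Iterated Tikhonov, any order $k$ | $\left(1-(\lambda/(u+\lambda))^k\right)/u$ | $\Theta(n^2/\epsilon^2)$ |
| Gradient flow, any time $s$ | $(1-e^{-su})/u$ | $\Theta(n^2/\epsilon^2)$ |
| Fractional filters, $0<a\le1$ | $(u+\lambda)^{-a}$ or $u^{a-1}/(u^a+\lambda)$ | $\Theta(n^2/\epsilon^2)$ |
| The same, $a>1$ | as above | not sketchable |
| Ridge path derivative, $\Omega=(0,\kappa\lambda]$, $\kappa\ge2$ | $(u+\lambda)^{-2}$ | $\Theta(\kappa^2n^2/\epsilon^2)$ |

**Monotone filters.** If $f$ is nonincreasing and $uf(u)$ is nondecreasing, then $f(u)/f(v)$ lies between $1$ and $v/u$, so $L_f\le1$. This covers the first four rows. It also covers any number of gradient descent steps of size $\gamma$, with $\Omega=(0,1/\gamma]$. In the first four rows, letting $u\to\infty$ in Eq. (3) gives $\omega_f(\eta)\ge\eta/2$ and $L_f=1$.

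**Filters beyond ridge.** For $a>1$, the first fractional filter has $uf(u)\to0$ as $u\to\infty$, and the second has $f(v)\to0$ as $v\to0$. Both violate condition 2 of Corollary 1. Ridge regression, at $a=1$, is the last sketchable member of each family.

**The ridge path.** Up to sign, $(u+\lambda)^{-2}$ gives the derivative of the ridge solution with respect to $\lambda$, which is used in gradient-based tuning. For this filter,
$$\frac{|f(u)/f(v)-1|}{|1-v/u|}=\frac{u(u+v+2\lambda)}{(u+\lambda)^2}\le\frac{\kappa+5}{4}.$$
Taking $u=\lambda$ and $v=\kappa\lambda$ gives $\omega_f(\eta)\ge\eta(\kappa+3)/8$. Hence $\omega_f(\eta)=\Theta(\kappa\eta)$, which proves the last row.

## 7 CONCLUSIONS

One scalar modulus determines the optimal two-pass sketching error of every positive continuous filter, and the estimator of [2], with the filter substituted, attains it. Our lower bounds count real linear measurements, concern worst-case spectra in $\Omega$, and require $p$ to be sufficiently large. They leave open what additional passes can achieve for filters that are not sketchable.

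# Supplementary Material

## A Proof of Theorem 3

The following lemma bounds the Fisher information of an arbitrary linear sketch.

**Lemma 3.** *Let $P$ be an orthogonal projection of rank at most $M$ on $\mathbb R^n\otimes\mathbb R^p$, and let $G_i=e_ie_n^T+e_ne_i^T$. Then*
$$\frac12\sum_{i<n}\|P(G_i\otimes I)P\|_F^2\le M .$$

*Proof.* Write $P$ in $p\times p$ blocks $P_{ij}$. Expanding the square and using $0\preceq P_{nn}\preceq I$,
$$\tfrac12\|P(G_i\otimes I)P\|_F^2=\mathrm{tr}(P_{ii}P_{nn})+\mathrm{tr}(P_{ni}^2)\le\mathrm{tr}P_{ii}+\|P_{ni}\|_F^2 .$$
Since $P^2=P$, we have $\sum_{i\le n}\|P_{ni}\|_F^2=\mathrm{tr}P_{nn}$. The sum over $i<n$ is therefore at most $\mathrm{tr}P$. □

*Proof of Theorem 3, upper bound.* Take $t=\lfloor M/n\rfloor$. The factor $\|W^{-1}\|$ is invariant under conjugation by sign matrices, so the equality in Eq. (8) remains true with this factor inside the expectations. Also $|X_{ij}|\le L_f|Z_{ij}|$, by letting $\eta\to0$ in Eq. (7). Lemma 1 and the permutation invariance of $W$ give
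$$t\,\mathbb E\,\mathrm{err}(\tilde x)^2\le L_f^2\,\mathbb E\left[\|W^{-1}\|^2\cdot t\|(W-I)e_1\|^2\right].$$
The right side depends on the input only through $r\le n$. The variable $t\|(W-I)e_1\|^2$ has mean $r+1$ and bounded second moment. By Fact 1 and the law of large numbers, $\|W^{-1}\|^2\to1$ in mean square. So the right side tends to $(r+1)L_f^2\le(n+1)L_f^2$.

*Lower bound.* We may assume that $f$ is not constant. Fix $u,v$ in the interior of $\Omega$ with $f(u)\ne f(v)$, and let $d=n-1$ and $\Pi$ be as before. Let $\rho>0$ be small. Constants in $O(\rho)$ may depend on $n,u,v,f$, but not on $M$, $p$ or the algorithm.

For $\xi\in\mathbb R^d$ with $\|\xi\|\le\rho$, let $w(\xi)$ be the unit vector near $e_n$ satisfying $w_n\Pi w=\xi$. It is smooth in $\xi$, with $w=e_n+\xi+O(\|\xi\|^2)$. Put $K_\xi=uI+(v-u)ww^T$ and $b=e_n$, so that
$$\Pi f(K_\xi)b=(f(v)-f(u))\,\xi .$$
Draw $\xi$ from a smooth product density $\pi$ supported in this ball, with $I_\pi=\int\|\nabla\pi\|^2/\pi<\infty$. Give $A$ independent $\mathcal N(0,K_\xi/p)$ columns.

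Fix the algorithm's randomness, and let $\mathcal V$ be the span of its measurement matrices. The data are centered Gaussian. Their Fisher information $\mathcal I(\xi)$ has diagonal entries
$$\mathcal I_{ii}(\xi)=\tfrac12\|P(\Delta_i\otimes I)P\|_F^2,\qquad \Delta_i=K_\xi^{-1/2}(\partial_iK_\xi)K_\xi^{-1/2},$$
where $P$ projects onto $(K_\xi^{1/2}\otimes I)\mathcal V$. We have $\Delta_i=\gamma G_i+O(\rho)$ with $\gamma=(v-u)/\sqrt{uv}$. After compression by $P$, the remainder has Frobenius norm $O(\rho\sqrt M)$. Lemma 3 therefore gives $\mathrm{tr}\,\mathcal I(\xi)\le(\gamma^2+O(\rho))M$. By the multivariate van Trees inequality [6], every estimator $\hat\xi$ satisfies
$$\mathbb E\|\hat\xi-\xi\|^2\ge\frac{d^2}{\mathbb E\,\mathrm{tr}\,\mathcal I(\xi)+I_\pi}\ge\frac{d^2}{(\gamma^2+O(\rho))M+I_\pi}. \tag{17}$$

Let $\hat\xi$ be the projection of $\Pi y/(f(v)-f(u))$ onto the ball of radius $\rho$. As $p\to\infty$, $AA^T$ converges in probability to $K_\xi=\mathrm{diag}(uI_d,v)+O(\rho)$. Hence, with probability $1-o(1)$, the input is admissible and
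$$\mathrm{err}(A^Ty)\ge(1-O(\rho))\frac{\sqrt u\,|f(u)-f(v)|}{\sqrt v\,f(v)}\,\|\hat\xi-\xi\|-o(1).$$
Since $\|\hat\xi-\xi\|\le2\rho$, the exceptional event contributes $o(1)$ to the left side of Eq. (17). Let $p\to\infty$, then $M\to\infty$, then $\rho\to0$. This gives
$$\liminf_{M\to\infty}MR_f(n,M)\ge\frac{d^2}{\gamma^2}\cdot\frac{u\,(f(u)-f(v))^2}{v\,f(v)^2}=d^2\left(\frac{f(u)/f(v)-1}{1-v/u}\right)^2 .$$
Taking the supremum over $u,v$ completes the proof. □

## B Proof of Theorem 4

*Proof.* Let $\mathcal G$ be the event $\|W-I\|\le1/2$. For each outcome $S\in\mathcal G$, multiply the matrices $B,X,Z$ of Lemma 1 by $\sqrt{\Pr(S)}$. Stack these vertically to obtain $\bar B,\bar X,\bar Z$, letting each row keep its number $u_i$. The stacked matrices have $r$ columns and satisfy Eq. (5). The hypotheses give $\|\bar B\|\le\sqrt{3/2}$ and $\|\bar Z\|\le\sqrt2\,\zeta$. Lemma 2 places no restriction on the number of rows, so by Eq. (6),
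$$\mathbb E\left[\mathbf 1_{\mathcal G}\,\mathrm{err}(\tilde x)^2\right]\le2\|\bar X\|^2\le(300\,\omega_f(\tau))^2 .$$
Markov's inequality and a union bound finish the proof. □

## C A Logarithm Is Necessary in Theorem 2

This example is the phenomenon found by Mathias [14], in our notation. Let $f(u)=u^{-1/2}$, so that $\omega_f(\tau)\le\tau$. Take $A=\Sigma$ and $S=(I+\zeta E)^{1/2}$, with $E$ symmetric and $\|E\|\le1$. The Daleckii–Krein formula for the derivative of a matrix function gives
$$F(I+\zeta E)=-\zeta\,(m\circ E)+o(\zeta),\qquad m_{ij}=\frac{\sqrt{v_i}}{\sqrt{v_i}+\sqrt{v_j}} .$$
Let $n=2k$, and let $v_i=v_{k+i}=\beta^i$ for $i\le k$. Let $H$ be the $k\times k$ matrix with $H_{ij}=1/(i-j)$ off the diagonal and zeros on it. Hilbert's inequality gives $\|H\|\le\pi$, so we may take
$$E=\frac1\pi\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$
As $\beta\to\infty$, the upper right block of $m\circ E$ tends to the strictly lower triangular part of $H/\pi$. Testing on the all-ones vector shows that this limit has norm at least $(\ln k-1)/\pi$. For large $\beta$, small $\zeta$ and a suitable $b$, Eq. (6) therefore gives an error of order at least $\zeta\log n$.
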